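# The Bit Complexity of Non-Convex Learning over Hybrid Data: A Two-Thirds Law for Two Agents with Scalar Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning over hybrid data, each agent knows some features of some samples, so the first-layer activations of the model are sums of private terms. Existing methods exchange either all $S$ activations per round or one activation per stochastic gradient. We ask how many bits are needed when local computation is free, the features are bounded and the smooth sample losses are publicly known. Let $T=L\Delta/\epsilon$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\epsilon$ the target squared gradient norm. For two agents, scalar activations and $T\le S\le T^2$, we prove that the worst-case cost is $(ST)^{2/3}$ bits up to logarithmic factors, with no restriction on the size of the remaining layers. The lower bound holds for all randomized interactive protocols. The upper bound improves on the $\sqrt S\,T$ activations used by optimal variance-reduced methods. It rests on a way to answer many adaptive linear queries from one Gaussian observation, with only a polylogarithmic loss in average squared error. For any fixed number of agents and any fixed activation width, the same lower bound holds, and we obtain an upper bound of $S^{3/5}T^{4/5}$ bits up to logarithmic factors.

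## 1 Introduction

Training data are often collected by several parties, each of which observes only some attributes of some individuals. Ge and Chang [1] model decentralized learning over such *hybrid data* by a problem of the form

$$
\min_{x\in\mathbb R^J,\ \theta\in\mathbb R^K}\ F(x,\theta)=\frac1S\sum_{i=1}^S f_i(B_ix,\theta),\qquad B_i=\sum_{n=1}^N B_{n,i}\in\mathbb R^{M\times J}. \tag{1}
$$

Here $x$ is a linear first layer, $\theta$ contains the remaining layers, and only agent $n$ knows $B_{n,i}$. We let the loss depend on $i$ so that it can carry a label. In general no agent can evaluate an *activation* $B_ix$ alone.

The aim in [1] is to save communication by computing more locally. This paper studies the limit of such savings for problem (1). Throughout, the goal is a point with $\|\nabla F\|^2\le\epsilon$, and $T=L\Delta/\epsilon$ is the order of the number of gradient steps that suffice to find one.

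### 1.1 Literature Review

For sample-partitioned data, local updates in gradient tracking are analyzed in [1, 6, 7]. For hybrid data, the MUST algorithm [1] tracks all $S$ activations and sends them in every round. With the largest number of local steps that its analysis allows, its guarantee calls for order $\epsilon^{-3/2}$ rounds. Other methods for hybrid data appear in [2, 3].

A second approach exchanges activations only for the samples in the current mini-batch [4, 5]. Its communication is proportional to the number of sample gradients evaluated. SPIDER and PAGE need $O(S+\sqrt S\,T)$ evaluations, which is optimal in the oracle model [8, 9]. To our knowledge, this is also the best known activation count for (1) when $T\le S\le T^2$.

Oracle lower bounds do not apply to a protocol that may compute and encode whatever it likes. The recent bandwidth lower bounds of [10] also restrict the algorithm, namely to zero-respecting methods that send selected coordinates. Bit lower bounds for arbitrary protocols are known for other tasks, such as sparse estimation from distributed features [11].

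**Table 1.** Communication for $T\le S\le T^2$, ignoring logarithms and factors that depend on $N$ and $M$.

| Method | Setting | Cost | At $S=T$ |
|---|---|---|---|
| MUST, as analyzed in [1] | fixed $N,M$ | $ST^{3/2}$ activations | $T^{5/2}$ |
| Gradient descent | fixed $N,M$ | $ST$ activations | $T^2$ |
| PAGE [9] | fixed $N,M$ | $\sqrt S\,T$ activations | $T^{3/2}$ |
| Theorem 3 | fixed $N,M$ | $S^{3/5}T^{4/5}$ bits | $T^{7/5}$ |
| Theorem 1 | $N=2,\ M=1$ | $(ST)^{2/3}$ bits | $T^{4/3}$ |
| Theorem 2 (lower bound) | $N\ge2,\ M\ge1$ | $(ST)^{2/3}$ bits | $T^{4/3}$ |

### 1.2 Contribution

Our main result determines the bit complexity of (1), up to logarithms, for $N=2$, $M=1$ and $T\le S\le T^2$, in the model of Section 2. Local computation reduces the cost from $\sqrt S\,T$ to $(ST)^{2/3}$, and no amount of it can do better. As a second contribution, we show that the $\sqrt S\,T$ bound can be improved for every fixed $N$ and $M$.

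The main obstacle in the upper bound is adaptivity. A noisy description of the activations is cheap to send, but the iterates soon depend on its noise. Standard methods of adaptive data analysis lose a factor of about $\sqrt n$ in sample size over $n$ queries [14, 15]. Lemma 2 reduces the loss to a polylogarithm for the *average* error of linear queries to a Gaussian observation with known covariance. We then put problem (1) exactly into this form.

Several ingredients come from earlier work:

- low-rank preconditioning [12] and shared random gradient sketches [13];
- splitting a Gaussian observation [16] and dyadic decomposition of a stream [17];
- learning a public surrogate for private data [18], here by online gradient descent [19];
- valleys around hidden paths [21, 22] and lifting local search to communication problems [23].

**Synopsis:** Section 2 gives the model. Section 3 presents the algorithm and the two main theorems, which are proved in Sections 4 and 5. Section 6 treats general $N$ and $M$, and Section 7 concludes. The lemmas are proved in the appendices.

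**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Constants $C$ may depend on $N$ and $M$ and may change between lines. *Unbiased rounding* to $\delta\mathbb Z$ picks one of the two nearest grid points at random so that the mean is preserved.

## 2 Network Model and Assumptions

### 2.1 Network Model

**Assumption 1.** The $N\ge2$ agents are connected by an undirected graph and share random bits. They all know $f_1,\dots,f_S$, $L$, $\Delta$ and $\epsilon$. Local computation is free. The numbers $N$ and $M$ are constants.

The cost of a protocol is the worst-case total number of bits sent. A protocol *solves* (1) if, with probability at least $2/3$, all agents output the same point and this point satisfies $\|\nabla F\|^2\le\epsilon$.

### 2.2 Problem Assumptions

**Assumption 2.** Each $f_i(z,\theta)$ has an $L$-Lipschitz gradient, $\|B_{n,i}\|\le1$, and $F(0,0)-\inf F\le\Delta$.

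**Assumption 3 (Finite precision).** For some integer $\beta\ge\log_2(JST)$, the entries of each $B_{n,i}$ are multiples of $2^{-\beta}$, and $\|\nabla_zf_i(0,0)\|\le2^\beta\sqrt{L\Delta}$.

We take $T$ larger than an absolute constant. The symbol $\tilde O$ hides powers of $\beta$, and $\tilde\Omega$ hides powers of $\log T$. No similarity between the agents' data is assumed. Private labels of $O(\beta)$ bits can be broadcast at a cost of $\tilde O(S)$, which does not affect our bounds.

## 3 Proposed Algorithm

### 3.1 Review of Activation Tracking

By rescaling, assume $L=\Delta=1$, and let $\delta$ be a small constant multiple of $\sqrt\epsilon$. A gradient step of length $\delta$ moves a typical activation by at most order $\delta$. Independent errors of size $\sqrt S\,\delta$ in the activations would be harmless, because they average out over $S$ samples. This suggests refreshing each activation once every $\sqrt S$ steps, at a total cost of $\sqrt S\,T$.

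The feature covariance has bounded trace. After its top $d$ directions are published, at a cost of about $Sd$, the unpublished part of the activations moves $\sqrt d$ times more slowly. One may therefore hope for the cost $Sd+T\sqrt{S/d}$, whose minimum over $d$ has order $(ST)^{2/3}$. The difficulty is that the errors are not independent of the iterates. The rest of Sections 3 and 4 turns this calculation into a proof.

### 3.2 Lazy Residual Tracking

The algorithm starts with two preprocessing steps.

First, the agents substitute $x=\Gamma x'$. Here $\Gamma$ is a shared $J\times J'$ matrix with independent entries $\pm1/\sqrt{J'}$, and $J'=\Theta(S)$ is a sufficiently large power of $4$. With probability at least $0.99$, $\Gamma^\top$ preserves norms within a factor of $2$ on the span of the rows of all $B_{n,i}$ [25, Theorem 4.6.1]. This span contains $\nabla_xF$. Hence we may assume $J=O(S)$ and $\|B_{n,i}\|\le2$.

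Second, let $\Sigma_n=\frac1S\sum_iB_{n,i}^\top B_{n,i}$. Agent $n$ broadcasts the top $d$ eigenvectors of $\Sigma_n$ (all of them if $J<d$), each rounded to Euclidean error at most $1/d$. Let $P$ project onto the span of all broadcast vectors, and let $Q=I-P$. The agents also broadcast the exact products of their matrices with these vectors, which makes every $B_iP$ public. The total cost is $\tilde O(Sd)$ bits.

We have $\operatorname{tr}\Sigma_n\le C$, so the $(d+1)$-st eigenvalue of $\Sigma_n$ is at most $C/d$. A unit vector in the range of $Q$ has inner product at most $1/d$ with each of the top $d$ eigenvectors. Therefore

$$
\operatorname{tr}(Q\Sigma_nQ)\le C,\qquad \|Q\Sigma_nQ\|\le C/d. \tag{2}
$$

Only the *residual activations* $\zeta_{n,i}=B_{n,i}Qx$ remain private.

> **Algorithm 1: Lazy residual tracking.** The parameters are integers $d,m\ge1$, a constant $\kappa$, a stepsize $\eta\le\kappa$, and $R=\lceil1/(\eta\delta^2)\rceil$.
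>
> Preprocess as above. Set $(x_0,\theta_0)=0$, and set all public references $\hat\zeta_{n,i}$ to $0$. For $t=0,\dots,R-1$:
>
> 1. Agent $n$ rounds $\zeta^t_{n,i}$ to the nearest point $\bar\zeta^t_{n,i}$ of $\delta\mathbb Z^M$. If $\|\bar\zeta^t_{n,i}-\hat\zeta_{n,i}\|_\infty>m\delta$, it broadcasts $i$ and the new reference $\hat\zeta_{n,i}=\bar\zeta^t_{n,i}$.
> 2. An estimator produces a common estimate $g_t$ of $(P\nabla_xF,\nabla_\theta F)$, and private vectors $h_{n,t}$ whose sum $h_t$ estimates $Q\nabla_xF$.
> 3. All agents subtract $\eta g_t$ from $(Px,\theta)$.
> 4. With probability $\eta/(\kappa d)$, they draw shared random sign vectors $\gamma_1,\dots,\gamma_d$. Agent $n$ broadcasts an unbiased rounding of each $\langle\gamma_j,h_{n,t}\rangle$ to $\delta\mathbb Z$. With $c_j$ the sum of these roundings over $n$, all agents subtract $\kappa\sum_jc_jQ\gamma_j$ from $x$.
>
> Output a uniformly random one of the first $R$ iterates.

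The estimator for two agents is given in Section 4.2.

### 3.3 Communication Complexity Analysis

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $N=2$, $M=1$ and $\sqrt T\le S\le T^2$. Then, for every $K$, Algorithm 1 with the estimator of Section 4.2 solves (1) with $\tilde O((ST)^{2/3})$ bits.*

**Theorem 2.** *Let $N\ge2$, $M\ge1$ and $T\le S\le T^2$. Every protocol that solves all instances satisfying Assumptions 1–3 with $J,K=O(S)$ and $\beta=O(\log T)$ uses $\tilde\Omega((ST)^{2/3})$ bits.*

**Corollary 1.** *Under Assumptions 1–3 with $N=2$, $M=1$, $\beta=O(\log T)$ and $T\le S\le T^2$, the bit complexity of (1), in the worst case over $J$ and $K$, is $(SL\Delta/\epsilon)^{2/3}$ up to powers of $\log T$.*

**Remark 1 (Comparison with [1]).** Theorem 2 covers every number of local updates and every compression scheme. Its instances are block diagonal, so it also holds for purely sample-partitioned and purely feature-partitioned data. Theorem 1 concerns bits only. We do not claim that the protocol is computationally efficient, uses few rounds, or is private.

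## 4 Proof of Theorem 1

### 4.1 Key Lemmas

Write $v_t=(g_t,h_t)$ and $\nabla F_t=\nabla F(x_t,\theta_t)$. Let $X$, $Y$ and $Z$ be the averages over $t<R$ of $\mathbb E\|\nabla F_t\|^2$, $\mathbb E\|v_t\|^2$ and $\mathbb E\|v_t-\nabla F_t\|^2$, respectively. Define the path length

$$
\mathcal L=\frac1\delta\sum_{t<R}\sum_{n,i}\|\bar\zeta^{t+1}_{n,i}-\bar\zeta^t_{n,i}\|_1 .
$$

The first lemma holds for all $N$ and $M$.

**Lemma 1 (Descent and Path Length).** *For a sufficiently small constant $\kappa$ and any estimator with finite second moments,*

$$
2X+Y\le2Z+5\delta^2,\qquad \mathbb E\mathcal L\le\frac{CSR\eta\sqrt{Y+\delta^2}}{\delta\sqrt d}, \tag{3}
$$

$$
\frac1{RS}\sum_{t<R}\sum_{n,i}\mathbb E\|\zeta^{t+1}_{n,i}-\zeta^t_{n,i}\|^2\le C\eta(Y+\delta^2). \tag{4}
$$

*If moreover $Z\le Y/4+C\delta^2$, then $X,Y=O(\delta^2)$ and $\mathbb E\mathcal L=O(S/(\delta^2\sqrt d))$. In that case the expected number of integers sent outside the estimator is $O(Sd+R+S/(\delta^2m\sqrt d))$.*

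The second lemma handles adaptivity.

**Lemma 2 (Reusing a Gaussian Observation).** *Let $\nu\in\mathbb R^D$ satisfy $\|\nu\|^2\le D$. A mechanism receives one sample from $\mathcal N(\nu,\sigma^2I)$, and then matrices $A_1,\dots,A_n$ with $\|A_t\|_F\le1$, one at a time. Each $A_t$ may depend on $\nu$, on the earlier answers and on independent randomness. The mechanism can return answers $a_t$ in the range of $A_t$ with*

$$
\frac1n\sum_{t=1}^n\mathbb E\|a_t-A_t\nu\|^2\le C\sigma^2\log^5(2+n+nD/\sigma^2).
$$

In the next two lemmas, $\mu_0,\mu_1,\ldots\in\{0,1\}^D$, the vector $\mu_0$ is public, $\|A_t\|_F\le\alpha$, and $V=\sum_{t<R}\|\mu_{t+1}-\mu_t\|_1$. The inputs at step $t$ may depend on earlier outputs, but not otherwise on the subroutine's messages or randomness.

**Lemma 3 (Private Tracking).** *Suppose that one agent knows $\mu_t$ and the other knows $A_t$. The second agent can obtain vectors $a_t$ in the range of $A_t$ with $\sum_{t<R}\mathbb E\|a_t-A_t\mu_t\|^2\le R\delta^2$. The expected number of bits is at most $R+(\alpha/\delta)^2\,\mathbb EV$, times a polynomial in $\log(2+RD+\alpha/\delta)$.*

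**Lemma 4 (Public Tracking).** *Suppose that $A_t$ is public and one agent holds a vector $a_t$. By sending one integer per step, it enables both agents to compute common vectors $\tilde a_t$ in the range of $A_t$ with*

$$
\sum_{t<R}\mathbb E\|\tilde a_t-A_t\mu_t\|^2\le24\alpha^2\,\mathbb EV+3\sum_{t<R}\mathbb E\|a_t-A_t\mu_t\|^2+R\delta^2 .
$$

### 4.2 Proof of Theorem 1

*Linearization.* For an integer $j$, define $\phi(j)\in\{0,1\}^{\mathbb Z/8m\mathbb Z}$ by setting $\phi(j)_r=1$ exactly when $(j-r)\bmod 8m<4m$. Then $\|\phi(j)-\phi(j')\|_1\le2|j-j'|$. If $|j-j_0|\le2m$ and $j_0-2m<r\le j_0+2m$, then $\phi(j)_r=1$ exactly when $j\ge r$. So every vector-valued function $H$ satisfies

$$
H(j\delta)=H((j_0-2m)\delta)+\sum_{r=j_0-2m+1}^{j_0+2m}\phi(j)_r\,\big[H(r\delta)-H((r-1)\delta)\big]. \tag{5}
$$

At step $t$, evaluate the derivatives of $f_i$ at $(B_iPx_t+\zeta,\theta_t)$ and put

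$$
H_i(\zeta)=(PB_i^\top\nabla_zf_i,\ \nabla_\theta f_i),\qquad H_{n,i}(\zeta)=QB_{n,i}^\top\nabla_zf_i. \tag{6}
$$

Both functions are $C$-Lipschitz. The first is public, and the second is known to agent $n$. Let $\bar g_t$ and $\bar h_{n,t}$ be their averages over $i$ at $\zeta=\bar\zeta^t_{1,i}+\bar\zeta^t_{2,i}$. Then $(\bar g_t,\bar h_{1,t}+\bar h_{2,t})$ is within $C\delta$ of $\nabla F_t$.

Let $\mu_{n,t}$ stack the vectors $\phi(\bar\zeta^t_{n,i}/\delta)$ over $i$, and let $\mu_t$ stack the vectors $\phi((\bar\zeta^t_{1,i}+\bar\zeta^t_{2,i})/\delta)$. Each of these sequences has $V\le2\mathcal L$. Applying (5) around the public references gives two representations:

- The pair $(\bar g_t,\bar h_{n,t})$ is an affine function of the other agent's vector $\mu_{3-n,t}$, and agent $n$ knows this function.
- The vector $\bar g_t$ is a public affine function of $\mu_t$.

Each linear part has at most $4mS$ nonzero columns, each of norm at most $C\delta/S$. Its squared Frobenius norm is therefore at most $\alpha^2:=Cm\delta^2/S$.

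*Estimator.* Each agent applies Lemma 3 to the first representation. This gives it $h_{n,t}$ and a private estimate of $\bar g_t$. Agent 1 then applies Lemma 4 to the second representation and its private estimate, which gives the common vector $g_t$. All second moments are finite by induction on $t$. By the two lemmas and (3),

$$
Z\le C\delta^2+\frac{C\alpha^2\,\mathbb E\mathcal L}{R}\le C\delta^2+\frac{Cm\eta}{\sqrt d}\,\delta\sqrt{Y+\delta^2}.
$$

*Parameters.* Take $d=\lceil(T^2/S)^{1/3}\rceil\le S$, $m=\lceil\sqrt S\rceil$ and $\eta=c\sqrt d/m$ for a small constant $c$. Then $Z\le Y/4+C\delta^2$, so Lemma 1 gives $X\le C\delta^2$. Choose $\delta^2$ to be a constant multiple of $\epsilon$ that makes $X\le\epsilon/100$.

We have $R=O(T\sqrt{S/d})$. The costs $S/(\delta^2m\sqrt d)$ in Lemma 1 and $(\alpha/\delta)^2\mathbb E\mathcal L$ in Lemma 3 have the same order. The expected total is therefore

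$$
\tilde O\big(Sd+T\sqrt{S/d}\big)=\tilde O\big((ST)^{2/3}\big).
$$

*Word length and failure probability.* Since $Y=O(\delta^2)$, the iterates have second moments at most $2^{O(\beta)}$. By smoothness, Assumption 3 and Lemma 3, the same holds for every integer that may be sent in Algorithm 1 or Lemma 4. There are $2^{O(\beta)}$ such integers, so with probability at least $0.99$ all of them fit in $O(\beta)$ bits.

The agents abort if one does not fit, or if the cost exceeds $100$ times the bound on its expectation. By Markov's inequality, the total probability of a failed embedding, an abort or an inaccurate output is below $1/3$. ∎

## 5 Proof of Theorem 2

We hide a path in a table, build a smooth valley along the path, and realize the valley as an instance of (1). Apart from the problem parameters, symbols in this section and Appendices E–G are defined afresh.

### 5.1 Key Lemmas

Let $2\le k\le S$ and $w=\lceil10\log_2S\rceil$, and let $d$ be the least power of $4$ with $d\ge4kw$. A *table* has $w$ banks of $d$ cells. Each cell holds $r=r_0+2w\log_2d$ bits, where $r_0=\lceil\log_2(100kd^w)\rceil$.

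An *address* $\alpha\in[d]^w$ selects one cell from each bank. Its value $\operatorname{val}(\alpha)$ is the bitwise XOR of these cells. We read a value as an $r_0$-bit tag followed by two addresses.

A table is *good* if, for each $t\in[k]$, exactly one address $\alpha_t$ has tag $t$, and

$$
\operatorname{val}(\alpha_t)=(t,\alpha_{t-1},\alpha_{t+1}),\qquad \alpha_0=\alpha_1=\alpha_{k+1}=(1,\dots,1). \tag{7}
$$

The *endpoint problem* is to output $\alpha_k$. Any output is allowed if the table is not good.

**Lemma 5 (Hidden Path).** *A randomized decision tree that solves the endpoint problem with error at most $1/2$ makes at least $(k-1)w$ bit queries.*

**Lemma 6 (Smooth Valley).** *On a space of dimension $O(kw\log d)$ there are smooth functions $G_0$, $\Phi_{t,\alpha,\omega}\ge0$ and $\Omega_{t,\alpha}\in[0,1]$, indexed by $t\in[k]$, addresses $\alpha$ and values $\omega$, that do not depend on the table and satisfy the following.*

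1. *For a good table, put $G=G_0-\sum_{t,\alpha}\Phi_{t,\alpha,\operatorname{val}(\alpha)}$. If $\|\nabla G(q)\|<c_0$, where $c_0>0$ is an absolute constant, then $\alpha_k$ can be read from $q$.*
2. *The gap $G_0(0)-\inf G_0$ and the Hessian of $G_0$ are $O(1)$. Each $\Phi_{t,\alpha,\omega}$ and its first two derivatives are $O(k)$.*
3. *Each $\Phi_{t,\alpha,\omega}$ vanishes outside a closed set $U_{t,\alpha}$, and $\Omega_{t,\alpha}=1$ on a neighborhood of this set. The functions $\Omega_{t,\alpha}$ vanish at $0$ and have $O(1)$ first and second derivatives. Those whose indices $t$ have the same parity have disjoint supports.*

Now let each bit of the table be the inner product modulo $2$ of two $n_0$-bit strings, one held by each of two agents.

**Lemma 7 (Embedding).** *Suppose that $k\sqrt d\le\sqrt S$. For some $n_0=\Omega(S/(wr))$, the agents can use shared randomness, without communication, to build an instance of (1) with $M=1$ and $J,K=O(S)$. It satisfies Assumptions 2 and 3 with*

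$$
L'=w^{O(1)},\qquad \Delta'=w^{O(1)}k\sqrt{dS},\qquad\beta=O(\log S).
$$

*If the table is good, then with probability at least $0.99$, the address $\alpha_k$ can be read from every point with $\|\nabla F\|\le1$.*

### 5.2 Proof of Theorem 2

We use the randomized lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi [24] in the following form. Let a search problem on $n$ bits be composed with inner products of length $n_0\ge c\log n$, where $c$ is a sufficiently large absolute constant. Then a public-coin protocol with cost $\mathcal C$ and error at most $0.35$ yields a randomized decision tree with $O(1+\mathcal C/n_0)$ queries and error at most $1/2$.

Choose $k$ as large as possible subject to $2L'\Delta'\le T$. Then $k=\tilde\Omega((T^2/S)^{1/3})$, and $k\sqrt d\le T/\sqrt S\le\sqrt S$ because $T\le S$.

If $S$ is so close to $T^2$ that no $k\ge2$ qualifies, we build the instance with $S'=T^2/\operatorname{polylog}T$ samples instead. We then repeat each sample $\lfloor S/S'\rfloor$ times, add zero losses, and multiply the losses by at most $2$ so that $F$ is unchanged. This loses only logarithmic factors.

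Replace each loss $f_i(\cdot)$ by $(\epsilon L'/L)\,f_i\big(L\,\cdot/(L'\sqrt\epsilon)\big)$, with $L'$ doubled in the case just described. The new instance is $L$-smooth and has gap at most $\Delta$. Its solutions correspond to points with $\|\nabla F\|\le1$ in Lemma 7. Extra agents and extra activation coordinates receive zero data.

Two parties can simulate any protocol for this instance and then announce $\alpha_k$, using $w\log_2d$ further bits. The error is at most $1/3+0.01$. By the lifting theorem and Lemma 5, the cost is

$$
\Omega(kwn_0)=\tilde\Omega(kS)=\tilde\Omega\big((ST)^{2/3}\big).\qquad∎
$$

## 6 Extension to Many Agents and Vector Activations

Section 4.2 uses both $N=2$ and $M=1$. In general we can still use the public references as control variates for PAGE [9].

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\sqrt T\le S\le T^2$. For any fixed $N$ and $M$ and every $K$, problem (1) can be solved with $\tilde O(S^{3/5}T^{4/5})$ bits.*

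**Proof.** With the functions in (6), let $\Psi_i^t$ be $(H_i,\sum_nH_{n,i})$ evaluated at $\sum_n\bar\zeta^t_{n,i}$. Let $\hat\Psi^t_i$ be the same vector evaluated at $\sum_n\hat\zeta_{n,i}$. Then $\|\Psi^t_i-\hat\Psi^t_i\|\le Cm\delta$. Start from $v_0=\frac1S\sum_i\Psi_i^0$, which needs no messages. For $t\ge1$, set

$$
v_t=\begin{cases}\frac1S\sum_i\hat\Psi^t_i+\frac1{m^2}\sum_{i\in\mathcal I}(\Psi^t_i-\hat\Psi^t_i),\quad|\mathcal I|=m^2,&\text{with probability }1/m,\\[1mm] v_{t-1}+\frac1m\sum_{i\in\mathcal I}(\Psi^t_i-\Psi^{t-1}_i),\quad|\mathcal I|=m,&\text{otherwise.}\end{cases}
$$

The indices in $\mathcal I$ are shared, independent and uniform. The agents broadcast their rounded residuals at these indices, which takes $O(m)$ integers per step in expectation. Each agent can then compute $g_t$ and its own share $h_{n,t}$.

Let $e_t=\mathbb E\|v_t-\frac1S\sum_i\Psi_i^t\|^2$. Then $e_0=0$ and

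$$
e_t\le\Big(1-\frac1m\Big)e_{t-1}+\frac{C\delta^2}m+\frac1{mS}\sum_i\mathbb E\|\Psi^t_i-\Psi^{t-1}_i\|^2 .
$$

By smoothness, $\|\Psi^t_i-\Psi^{t-1}_i\|\le C\big(\eta\|g_{t-1}\|+\sum_n\|\zeta^t_{n,i}-\zeta^{t-1}_{n,i}\|+\delta\big)$. Summing over $t$ and using (4) gives $Z\le C\delta^2+C\eta(Y+\delta^2)$.

A small constant $\eta$ therefore meets the last condition of Lemma 1, and $R=O(T)$. The expected number of integers sent is $O(Sd+Tm+TS/(m\sqrt d))$. Take $d=\lceil(T^2/S)^{2/5}\rceil$ and $m=\lceil\sqrt S/d^{1/4}\rceil$. Each share is a sum of $O(R)$ averages of the vectors in (6), so word length and failure probability are handled as in Section 4.2. ∎

## 7 Conclusion

For two agents, scalar activations and $T\le S\le T^2$, learning over hybrid data with free local computation costs $(ST)^{2/3}$ bits up to logarithms. For larger fixed $N$ or $M$, the cost lies between $(ST)^{2/3}$ and $S^{3/5}T^{4/5}$, and we have not closed this gap. A matching lower bound for $S<T$ also remains open, as does the complexity for bounded $K$.

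## Appendix A: Proof of Lemma 1

For a random sign vector $\gamma$ and $\Sigma\succeq0$, expanding fourth moments gives

$$
\mathbb E\big[\langle\gamma,h\rangle^2\,\gamma^\top\Sigma\gamma\big]\le3\|h\|^2\operatorname{tr}\Sigma. \tag{8}
$$

Condition on everything before step 4, and suppose that this step is executed. The vectors $c_jQ\gamma_j$ are independent with mean $h_t$. By (2) and (8),

$$
\frac1S\sum_i\mathbb E\|\zeta^{t+1}_{n,i}-\zeta^t_{n,i}\|^2\le\kappa^2\big[d^2h_t^\top\Sigma_nh_t+Cd(\|h_t\|^2+\delta^2)\big]\le C\kappa^2d(\|h_t\|^2+\delta^2). \tag{9}
$$

Multiplying by the execution probability $\eta/(\kappa d)$ proves (4).

The mean displacement in one iteration is $-\eta v_t$. Smoothness of the losses, (9) and $\eta\le\kappa$ give

$$
\mathbb EF_{t+1}\le F_t-\eta\langle\nabla F_t,v_t\rangle+C\kappa\eta(\|v_t\|^2+\delta^2).
$$

Fix $\kappa$ so that $C\kappa\le1/4$. Substitute $2\langle\nabla F_t,v_t\rangle=\|\nabla F_t\|^2+\|v_t\|^2-\|v_t-\nabla F_t\|^2$ and sum over $t$. We obtain $2X+Y\le4/(\eta R)+2Z+\delta^2$, which proves the first inequality in (3).

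Residuals change only when step 4 is executed, and rounding adds at most $\delta$ to the change of each coordinate. Thus (9) and the Cauchy–Schwarz inequality give the second inequality in (3).

If $Z\le Y/4+C\delta^2$, the stated bounds on $X$, $Y$ and $\mathbb E\mathcal L$ follow from (3). Between two updates of a reference, its rounded residual travels more than $m\delta$. So there are at most $\mathcal L/m$ updates. Step 4 sends $O(R\eta)$ integers in expectation, and marking the ends of the update lists takes $O(R)$ more. ∎

## Appendix B: Proof of Lemma 2

Condition on $\nu$ and on the independent randomness used to choose the queries.

*Step 1: Splitting the observation.* We claim that the mechanism can simulate any adaptive sequence of measurements $U_j\nu+\xi_j$, with fresh standard Gaussian noise $\xi_j$, provided that $\sum_jU_j^\top U_j\preceq\sigma^{-2}I$.

The mechanism maintains a matrix $\Pi$, initially $\sigma^{-2}I$. It also maintains a vector $y$ whose law, given the measurements so far, is $\mathcal N(\Pi\nu,\Pi)$. Initially $y$ is the sample divided by $\sigma^2$.

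To measure with $U$, put $\Pi'=\Pi-U^\top U\succeq0$. Consider independent vectors $o\sim\mathcal N(U\nu,I)$ and $y'\sim\mathcal N(\Pi'\nu,\Pi')$. The sum $U^\top o+y'$ has the law of $y$. The density of the pair relative to the case $\nu=0$ is

$$
\exp\big(\langle\nu,U^\top o+y'\rangle-\tfrac12\nu^\top\Pi\nu\big).
$$

So the law of $(o,y')$ given $U^\top o+y'=y$ does not depend on $\nu$. The mechanism samples from this law, uses $o$ as the measurement, and keeps $(\Pi',y')$. This proves the claim.

*Step 2: The measurements.* Let $\lambda_0=\min\{1,\sigma^2/D\}$ and $\lambda_l=2^l\lambda_0$, and let $q$ be the least index with $\lambda_q\ge n$. For $0\le l\le q$, define

$$
G_t=\sum_{j\le t}A_j^\top A_j,\qquad W_t^l=\lambda_l(G_t+\lambda_lI)^{-1},\qquad E_t^l=(W_{t-1}^l-W_t^l)^{1/2}.
$$

We have $\sum_{j\le t}(E^l_j)^2=I-W_t^l\preceq I$. Put $\tau^2=(q+1)\sigma^2$. By Step 1, on receiving $A_t$ the mechanism can obtain $o_t^l=E_t^l\nu+\tau\xi_t^l$ for every $l$. It forms

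$$
\hat\nu_t^l=\sum_{j\le t}E_j^lo_j^l=(I-W_t^l)\nu+\Xi_t^l,\qquad \Xi_t^l=\tau\sum_{j\le t}E_j^l\xi_j^l .
$$

*Step 3: The answers.* Let $C_t^l=\frac12A_tW_t^{l+1}$ for $l<q$, and let $C_t^q=A_t$. The answer is $a_t=\sum_lC_t^l\hat\nu_t^l$. The identity $W_t^{l+1}-W_t^l=\frac12W_t^{l+1}(I-W_t^l)$ telescopes to give

$$
a_t-A_t\nu=-A_tW_t^0\nu+\sum_{l=0}^qC_t^l\Xi_t^l. \tag{10}
$$

For $0\preceq H\prec G$ we have $(G-H)^{-1}-G^{-1}\succeq G^{-1}HG^{-1}$. Hence $W_t^lA_t^\top A_tW_t^l\preceq\lambda_l(W^l_{t-1}-W^l_t)$. Sum this over $t$, and use $G_n\preceq nI$ for the matrices $C_t^q$. On every sample path we obtain

$$
\sum_t\|A_tW_t^0\nu\|^2\le\lambda_0\|\nu\|^2\le\sigma^2,\qquad \sum_t(C_t^l)^\top C_t^l\preceq\lambda_lI. \tag{11}
$$

Let $h=1+\lceil\log_2n\rceil$. Each $\Xi_t^l$ is a sum of at most $h$ increments $\Xi_{\mathcal J}^l$ over dyadic intervals $\mathcal J$. By (11), again on every sample path,

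$$
\sum_t\|C_t^l\Xi_t^l\|^2\le h\lambda_l\sum_{\mathcal J}\|\Xi_{\mathcal J}^l\|^2 .
$$

The matrix $E_t^l$ is determined before $\xi_t^l$ is drawn, so $\Xi^l$ is a martingale. Therefore

$$
\sum_{\mathcal J}\mathbb E\|\Xi_{\mathcal J}^l\|^2\le h\tau^2\,\mathbb E\operatorname{tr}(I-W_n^l)\le h\tau^2n/\lambda_l .
$$

By (10), the total expected squared error is at most $(q+2)\big[\sigma^2+(q+1)^2h^2\sigma^2n\big]$. ∎

## Appendix C: Proof of Lemma 3

We use exact channel simulation [20]. If a law $\mathsf Q$ is public and the sender knows a law $\mathsf P$, then with shared randomness the receiver can obtain an exact sample from $\mathsf P$. The expected number of bits is $O(1+\mathrm{KL}(\mathsf P\|\mathsf Q))$.

Let $h=1+\lceil\log_2R\rceil$. When a dyadic interval $\mathcal J=(t',t'']$ ends, the sender puts $\nu_{\mathcal J}=\mu_{t''}-\mu_{t'}$. It transmits a sample from $\mathcal N(\nu_{\mathcal J},\sigma^2I)$, using $\mathsf Q=\mathcal N(0,\sigma^2I)$ and fresh randomness. The divergence is $\|\nu_{\mathcal J}\|^2/(2\sigma^2)=\|\nu_{\mathcal J}\|_1/(2\sigma^2)$. So the expected total cost is $O(R+h\,\mathbb EV/\sigma^2)$.

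The binary expansion of $t$ writes $\mu_t-\mu_0$ as a sum of at most $h$ vectors $\nu_{\mathcal J}$. Each $\mathcal J$ is used at no more than $|\mathcal J|$ steps. The receiver runs one copy of Lemma 2 per interval, queries the relevant copies with $A_t/\alpha$, and adds $\alpha$ times their answers to $A_t\mu_0$.

For each copy, the rest of the protocol is an admissible way of choosing queries. Since $\sum_{\mathcal J}|\mathcal J|\le hR$, the total expected squared error is at most

$$
CRh^2\alpha^2\sigma^2\log^5(2+R+RD/\sigma^2).
$$

It suffices to take $\sigma^{-2}$ equal to $(\alpha/\delta)^2$ times a polynomial in $\log(2+RD+\alpha/\delta)$. ∎

## Appendix D: Proof of Lemma 4

The agents keep a public vector $\hat\mu_t\in[0,1]^D$, start from $\hat\mu_0=\mu_0$, and output $\tilde a_t=A_t\hat\mu_t$. They draw a shared sign vector $\gamma_t$. The agent holding $a_t$ sends an unbiased rounding $c_t\in\delta\mathbb Z$ of $\langle\gamma_t,a_t-\tilde a_t\rangle$. Then $\hat\mu_{t+1}$ is the projection of $\hat\mu_t+c_tA_t^\top\gamma_t/(12\alpha^2)$ onto the cube.

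Write $e=A_t(\mu_t-\hat\mu_t)$ and $e'=a_t-A_t\mu_t$. By (8), the conditional expectation of $\|\hat\mu_{t+1}-\mu_t\|^2-\|\hat\mu_t-\mu_t\|^2$ is at most

$$
\frac1{12\alpha^2}\Big[-2\langle e,e+e'\rangle+\frac{3\|e+e'\|^2+\delta^2}{12}\Big]\le\frac{-\|e\|^2+3\|e'\|^2+\delta^2}{24\alpha^2}.
$$

Replacing $\mu_t$ by $\mu_{t+1}$ raises the squared distance to any point of the cube by at most $\|\mu_{t+1}-\mu_t\|_1$. Summing over $t$ proves the lemma. ∎

## Appendix E: Proof of Lemma 5

Independently in each bank, choose the cells of $\alpha_2,\dots,\alpha_k$ uniformly without replacement from $[d]\setminus\{1\}$. Draw the table uniformly subject to (7).

Any other address contains an unconstrained cell, or a nonempty proper subset of the cells of some $\alpha_t$. Its value is therefore uniform. By a union bound, the table is good with probability at least $0.99$.

Consider a deterministic tree with fewer than $(k-1)w$ queries. Let each query reveal a whole cell, and let the tree finish by querying the cells of its output. It sees fewer than $kw$ cells. Call $\alpha_t$ *complete* once all its cells have been queried. The table can be sampled lazily: a new cell is uniform unless it completes some $\alpha_t$, in which case (7) determines it.

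Suppose that the tree outputs $\alpha_k$. It cannot complete all $k$ addresses. So there is a first query that completes some $\alpha_t$, $t\ge2$, while $\alpha_{t-1}$ is incomplete. Just before this query, the complete addresses are $\alpha_1,\dots,\alpha_u$ for some $0\le u\le t-2$.

Up to and including the choice of this query, the run agrees with a modified run that enforces only the first $u$ constraints. The modified run depends on the path only through $\alpha_1,\dots,\alpha_{u+1}$. It therefore queries all cells of $\alpha_t$ with probability at most $(kw/(d-k))^w\le2^{-w}$.

A union bound over $(u,t)$ shows that the tree succeeds with probability at most $0.01+k^22^{-w}<1/2$. Averaging extends the bound to randomized trees. ∎

## Appendix F: Proof of Lemma 6

Choose unit vectors $e_\alpha$ in dimension $O(w\log d)$ with pairwise distances at least $1$. Write $q=(\tau,y)$, where $y$ has $k$ blocks $y_t$ of this dimension. Fix smooth functions as follows:

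- $a$ equals $1$ on $[-1,1]$ and vanishes outside $(-\frac54,\frac54)$.
- $b$ equals $1$ on $(-\infty,\frac1{64}]$, vanishes on $[\frac1{16},\infty)$, and has negative derivative in between.
- $v\ge0$ vanishes outside $(-4,k+\frac14)$, is nondecreasing up to $k$, and has $v'=4$ on $[-3,k]$. The function $v$ and its first two derivatives are $O(k)$ everywhere and $O(1)$ on $(-\infty,1]$.

Let $y^*(\tau)$ have blocks $a(\tau-t)e_{\alpha_t}$, and put $u(\tau)=\sqrt{1+(\tau+2)^2}$. For a small constant $c_1>0$, define

$$
G(\tau,y)=u(\tau)+c_1\sqrt{1+\|y\|^2}-v(\tau)\,b\big(\|y-y^*(\tau)\|^2\big).
$$

In the case analysis below, $b$ also denotes the value of the last factor.

*Case $\tau\le-\frac14$.* Here $y^*=0$, so both terms of $\nabla_yG$ are nonnegative multiples of $y$. If $\|y\|\ge\frac18$, then $\|\nabla_yG\|\ge c_1/9$. Otherwise $b=1$ and $\partial_\tau G=u'-v'\le-0.7$.

*Case $-\frac14\le\tau\le k$.* Here $v\ge11$ and $0.86\le u'\le1$. If $b\in[\frac18,\frac12]$, then $\|\nabla_yG\|$ is at least a positive absolute constant minus $c_1$. Otherwise, differentiate along the bounded vector $(1,dy^*/d\tau)$. The result is $u'-4b+O(c_1)$, whose absolute value is at least $0.3$.

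*Case $\tau>k$.* If $b=0$ or $\tau\ge k+\frac14$, then $\partial_\tau G=u'\ge0.86$. Otherwise $\|y_k-e_{\alpha_k}\|<\frac14$, so $y_k$ identifies $\alpha_k$.

It remains to write $G$ in the form of part 1. Take a smooth $\chi\ge0$ supported in $(-\frac34,\frac34)$ with $\sum_{t\in\mathbb Z}\chi(\tau-t)=1$, and split the term $vb$ accordingly. The pieces with $t>k$ vanish. The pieces with $t\le0$ involve only the fixed address $\alpha_1$. Together with the first two terms of $G$, they form $G_0$.

For $t\in[k]$, the piece involves only $\alpha_{t-1}$, $\alpha_t$ and $\alpha_{t+1}$. If $\omega=(t,\alpha^-,\alpha^+)$, let $\Phi_{t,\alpha,\omega}$ be this piece with $(\alpha^-,\alpha,\alpha^+)$ in place of those three addresses. If the tag of $\omega$ is not $t$, let it be zero. For a good table this gives the required decomposition, and part 2 follows from the choice of $v$.

Finally, take $U_{t,\alpha}=\{|\tau-t|\le\frac34,\ \|y_t-e_\alpha\|\le\frac14\}$. Let $\Omega_{t,\alpha}$ be a product of two cutoffs. It equals $1$ when $|\tau-t|\le0.8$ and $\|y_t-e_\alpha\|\le0.3$, and it vanishes when $|\tau-t|\ge0.9$ or $\|y_t-e_\alpha\|\ge0.4$. This proves part 3. ∎

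## Appendix G: Proof of Lemma 7

We build two *readers*, one for each parity $\pi$ of $t$. A reader moves part of $x$ to the address indicated by $q$, copies the resulting activations into $\theta$, and opens a gate when the copy is correct.

Let $\Lambda=C_0w$ for a sufficiently large constant $C_0$, and set

$$
\rho=\sqrt S,\qquad \ell=\rho\sqrt d,\qquad \lambda=\Lambda^3\rho,\qquad A=\Lambda^4\ell,\qquad \Pi=\Lambda^5\rho^2 .
$$

The hypothesis gives $Ak\le\Lambda^4\rho^2$. Constants $C$ below do not depend on $C_0$.

### G.1 The Instance

Let $s$ be the largest multiple of $d$ with $8ws\le S$, and put $s'=2ws$. For large $S$ we have $s'\ge S/8$. Fix a code in $\{\pm1\}^s$ with constant rate and relative distance at least $1/4$. One codeword can encode an agent's $r$ strings for one cell, with $n_0=\Omega(s/r)$.

For each bank and each agent, draw a public uniform sign matrix $Z\in\{\pm1\}^{s\times d}$. The agent forms a matrix $D$ whose $j$-th column is its codeword for cell $j$, multiplied entrywise by column $j$ of $Z$. The entries of $D$ are independent uniform signs. With probability at least $0.99$, all these matrices satisfy $\|D\|\le C\sqrt s$ [25, Theorem 4.4.5]. This event is used only in Section G.3.

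Each reader has $2w$ blocks of $d$ coordinates of $x$, one per bank and agent. For each block, that agent owns:

- $s$ *data samples*, whose features are the rows of $D/\sqrt d$;
- $s$ *address samples*, whose features are the coordinate vectors of the block, each repeated $s/d$ times.

All other features are zero. We use scaled variables

$$
x=\ell(\tilde x^0,\tilde x^1),\qquad\theta=(\ell q,\ \rho p^0,\ \rho\gamma^0,\ \rho p^1,\ \rho\gamma^1),\qquad p^\pi\in\mathbb R^{s'},\ \gamma^\pi\in\mathbb R .
$$

We now describe one reader and omit its index $\pi$. Let $\mathbf 1_\alpha$ have, in each block, the coordinate vector of the cell that $\alpha$ selects in that block's bank. Define

$$
X(q)=\sum_{t\equiv\pi,\ \alpha}\Omega_{t,\alpha}(q)\mathbf 1_\alpha,\qquad\Phi_\omega=\sum_{t\equiv\pi,\ \alpha}\Phi_{t,\alpha,\omega},\qquad e=\tilde x-X(q).
$$

Fix three smooth nondecreasing functions with bounded derivatives:

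- $\operatorname{sat}(z)=\operatorname{sign}z$ for $|z|\ge\frac12$.
- $\operatorname{gate}(z)$ is $0$ for $z\le\frac14$ and $1$ for $z\ge\frac34$.
- $\operatorname{clip}(z)$ is odd and equals $z$ on $[-2,2]$, with $|\operatorname{clip}|\le3$ and $\operatorname{clip}'\le1$.

Let $\psi(p)=\operatorname{clip}(\|p\|)\,p/\|p\|$, with $\psi(0)=0$. Its Jacobian has norm at most $1$ and is the identity for $\|p\|<2$.

A data sample $i$ has activation $\rho\langle D_i,\tilde x\rangle$, where the row $D_i$ acts on its own block. Define $\sigma\in\mathbb R^{s'}$ by

$$
\sigma_i=\langle Z_i,X(q)\rangle\operatorname{sat}(\langle D_i,\tilde x\rangle)/\sqrt{s'} .
$$

Then $\|\sigma\|\le1$. Let $c$ range over all concatenations of $2w$ codewords, scaled to unit norm. Each $c$ specifies both agents' strings for one cell per bank, so it determines a value $\operatorname{val}(c)$. Distinct vectors $c,c'$ satisfy $\|c-c'\|^2\ge1/(2w)$. With $b$ from Appendix F, put

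$$
P_c(p)=b(w\|p-c\|^2),\qquad m_c=1-8w(1-\langle c,\sigma\rangle),\qquad\Gamma=\sum_cP_c(p)\,m_c .
$$

The functions $P_c$ have disjoint supports, and $-16w\le m_c\le1$. If $\sigma=c^*$, then $m_{c^*}=1$ and $m_c\le-1$ for all $c\ne c^*$.

The objective $F$ is $AG_0(q)$ plus, for each reader,

$$
\underbrace{\Pi\sum_j\Big(\sqrt{1+e_j^2}-1\Big)}_{\text{address term}}+\underbrace{\lambda\Big(\frac{\|p\|^2}2-\langle\psi(p),\sigma\rangle\Big)+8\rho\Big(\frac{\gamma^2}2-\operatorname{clip}(\gamma)\Gamma\Big)}_{\text{copy term}}\ \underbrace{-\,A\operatorname{gate}(\gamma)\sum_cP_c(p)\,m_c\,\Phi_{\operatorname{val}(c)}(q)}_{\text{valley term}} .
$$

### G.2 Smoothness and Gap

The copy and valley terms are affine in $\sigma$. Let $\xi_i(p,\gamma,q)$ be the coefficient of $\sigma_i$. We distribute $F$ among the losses as follows:

- Data sample $i$ receives $S\xi_i\sigma_i$.
- Each address sample for coordinate $j$ receives $(Sd/s)\,\Pi\big(\sqrt{1+e_j^2}-1\big)$.
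- All remaining terms depend only on $\theta$ and are added to every loss.

Each loss is then a public function of its activation and $\theta$, and the losses average to $F$. Their derivatives in the activation vanish at the origin, because $X(0)=0$.

The coefficient $\xi_i$ and its first two derivatives are at most $C\lambda+\Lambda^{O(1)}Ak/\sqrt{s'}$. Hence $S\xi_i\sigma_i$ has second derivatives at most $\Lambda^{O(1)}\rho^2$ in the variables $(z/\rho,p,\gamma,q)$, where $z$ is the activation. The same bound holds for the terms that depend only on $\theta$. Returning to the original variables divides these derivatives by at least $\rho^2$.

An address loss has Hessian at most $C(Sd/s)\Pi/\ell^2=\Lambda^{O(1)}$. Therefore $L'=w^{O(1)}$.

We have $F(0)=AG_0(0)$. The address term is nonnegative, the copy term is at least $-C\lambda$, and the valley term is at least $-CAk$. Thus $\Delta'=CAk$ is a valid bound on the gap.

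### G.3 Stationary Points

Suppose that $\|\nabla F\|\le1$. In the scaled variables this implies

$$
\|\nabla_{\tilde x}F\|,\ \|\nabla_qF\|\le\ell,\qquad \|\nabla_pF\|,\ |\partial_\gamma F|\le\rho .
$$

The gradient of the copy term in $\sigma$ has norm at most $C\lambda$. Since $\|D\|\le C\sqrt s$, its gradients in $\tilde x$ and $q$ are also at most $C\lambda$. We compute each reader's contribution to $\nabla_qF$.

**Case 1: $q$ lies in no $U_{t,\alpha}$ of this parity.** The valley term vanishes near $q$. So the address term has $\tilde x$-gradient at most $\ell+C\lambda$. The Jacobian of $X$ has norm at most $C\sqrt w$. The reader therefore contributes at most $C\sqrt w(\ell+\lambda)$ to $\nabla_qF$.

**Case 2: $q\in U_{t,\alpha}$.** Here $X=\mathbf 1_\alpha$ near $q$. We proceed in three steps.

*The address is correct.* Fix a block, and restrict $e$ to it. The function $\operatorname{sat}$ has nonzero derivative at sample $i$ only if $|\langle D_i,e\rangle|>\frac12$. There are at most $Cs\min\{1,\|e\|^2\}$ such samples. In the valley term, the coefficient of each $\operatorname{sat}$ is at most $CAkw/s'$. So the gradient of that term in this block is at most $CAk\min\{1,\|e\|\}$.

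The address term has gradient at least $\Pi\min\{1,\|e\|\}/\sqrt2$. Since $\Pi\ge\Lambda Ak$, it follows that $\min\{1,\|e\|\}\le C(\ell+\lambda)/\Pi$. Using $d\le16kw$ and $k\le\rho$, we get

$$
|\langle D_i,e\rangle|\le\sqrt d\,\|e\|\le\frac{Cd}{\Lambda^2\rho}<\frac12\quad\text{for all }i .
$$

Thus $\sigma$ equals the true codeword vector $c^*$ at address $\alpha$, and $\operatorname{val}(c^*)=\operatorname{val}(\alpha)$.

*The copy is correct.* The term $8\rho\operatorname{clip}(\gamma)\Gamma$ has $p$-gradient at most $C\rho w^{3/2}$. For large $C_0$,

$$
(\rho+C\rho w^{3/2})/\lambda<1/(8\sqrt w). \tag{12}
$$

Suppose that $P_{c^*}(p)=0$. Then $P_c(p)m_c\le0$ for every $c$, so $\partial_\gamma F\ge8\rho\gamma$. Hence $\gamma\le\frac18$, and the valley term vanishes locally. By (12), $\|p-\nabla\psi(p)^\top c^*\|<1/(8\sqrt w)$. This forces $\|p\|<2$, and then $\|p-c^*\|<1/(8\sqrt w)$. So $P_{c^*}(p)=1$, a contradiction.

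Hence $P_{c^*}(p)>0$, and in particular $\|p\|<2$. The $p$-gradient of the valley term is now a nonnegative multiple of $p-c^*$. The first part of the copy term has $p$-gradient $\lambda(p-c^*)$. By (12), $\|p-c^*\|<1/(8\sqrt w)$. Therefore $P_{c^*}(p)=\Gamma=1$.

*The gate is open.* We now have $\partial_\gamma F\le8\rho(\gamma-\operatorname{clip}'(\gamma))$. This is at most $-2\rho$ when $\gamma\le\frac34$. Hence $\gamma>\frac34$ and $\operatorname{gate}(\gamma)=1$.

In Case 2, the reader therefore contributes exactly $-A\nabla\Phi_{t,\alpha,\operatorname{val}(\alpha)}(q)$ to $\nabla_qF$.

Combining the two readers gives $\|\nabla_qF-A\nabla G(q)\|\le C\sqrt w(\ell+\lambda)$. Consequently $\|\nabla G(q)\|\le C\Lambda^{-1/2}<c_0$, and by Lemma 6 the address $\alpha_k$ can be read from $q$. ∎
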